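# Measuring the Cost of Interval Filters in the Univariate Self-Consistent Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we compare the mean integrated squared error $R_N$ of the univariate self-consistent density estimator with the error $R_N^*$ of the best deterministic kernel. We study the version whose accepted frequencies form an interval around the origin. For every square-integrable density such that $R_N^*$ decays at least polynomially, and for every choice of that interval, we prove that
$$\limsup_{N\to\infty}\frac{R_N}{R_N^*}\ \ge\ 1+\frac12\limsup_{N\to\infty}\frac{\log^2(NR_N^*)}{\log N}.$$
The bound is attained. With the largest admissible interval, the ratio tends to $1$ for the Gaussian and Cauchy laws, and to $1+\sigma^2/2$ for the lognormal law of parameter $\sigma$. For the Laplace law it grows like $(\log N)^{3/4}$. We also show that a filter which tolerates gaps keeps the ratio bounded, provided that some moment is finite and that the modulus of the characteristic function is positive and asymptotically monotone.

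*Keywords:* density estimation, empirical characteristic function, lower bound, oracle inequality

## 1. Introduction

Density estimators without tuning parameters are attractive whenever many densities must be fitted automatically. One example is the Mean Marginal Likelihood of Rommel et al. (2021), which scores a curve by estimating one marginal density in each time bin. Its authors use the self-consistent estimator of Bernacchia and Pigolotti (2011), applied to one variable at a time in their main experiment. They note that their mean-square theorem does not cover this estimator. Instead, they quote a consistency result in which the accepted frequencies form an interval on which the empirical characteristic function stays above a threshold. In this paper we ask how far that result can be strengthened.

The natural benchmark is the optimal kernel of Watson and Leadbetter (1963), which the estimator is designed to imitate. Bernacchia and Pigolotti (2011) report simulations in which the two errors have the same scaling. O'Brien et al. (2016) proposed to accept the connected set of frequencies above the threshold that contains the origin, and Purkayastha and Song (2022) proved multivariate consistency under conditions on the accepted set. We know of no earlier theorem giving the rate of the self-consistent estimator.

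More is known about other Fourier methods. Davis (1977) treated deterministic cutoffs, and Efromovich (2008) proved oracle inequalities for blockwise shrinkage. Stopping at the first passage below a constant multiple of $N^{-1/2}$ goes back at least to Chiu (1991), who used it for bandwidth selection. Politis (2003), Duval and Kappus (2019) and Ammous et al. (2023) use thresholds of order $\sqrt{\log N/N}$ and obtain upper bounds with logarithmic losses. One could hope that a threshold of order $N^{-1/2}$ avoids such losses. We show that, for intervals, it does not.

*Core Contribution.* After describing the estimators in section 2.1, we give in section 2.2 a lower bound at each fixed density whose optimal risk decays at least polynomially. It needs no shape or moment condition. It follows from a risk formula, which is shown to be two-sided for regular densities in section 2.3. In section 3 we prove that the filter originally used by Bernacchia and Pigolotti has the optimal order for these regular densities. Section 4 gives exact constants, which show that the lower bound is sharp.

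## 2. Efficiency of Interval Filters

### 2.1. Estimators and Benchmark

Let $X_1,\dots,X_N$, $N\ge3$, be i.i.d. with density $f\in L^2(\mathbb R)$ and characteristic function $\Phi$. We write
$$a(s)=|\Phi(s)|^2,\qquad \Delta(s)=\frac1N\sum_{k=1}^Ne^{isX_k},\qquad \mathbb S_N=\{s:\sqrt N|\Delta(s)|\ge\ell_N\}.$$
A *filter* is a bounded symmetric random set $A_N\subset\mathbb S_N$. The estimator $\hat f$ is the inverse Fourier transform of $\hat\Phi=\kappa_N\Delta\mathbf 1_{A_N}$, where the weight $\kappa_N$ is real and even. Throughout, the deterministic thresholds $\ell_N$ and the weights satisfy
$$\inf_N\ell_N>1,\qquad \ell_N<\sqrt N,\qquad |1-\kappa_N|\le\frac{C_0}{N|\Delta|^2}\ \text{ on }\mathbb S_N. \tag{1}$$

The self-consistent estimator corresponds to
$$\ell_N=2\sqrt{1-1/N},\qquad \kappa_N=\frac{N}{2(N-1)}\left(1+\sqrt{1-\frac{\ell_N^2}{N|\Delta|^2}}\right). \tag{2}$$
It satisfies (1) with $C_0=2$, because $\kappa_N\le1$ and $\sqrt{1-u}\ge1-u$ on $[0,1]$. Plain truncation, $\kappa_N=1$, is also covered.

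**Definition 1.** An *interval filter* is a filter of the form $A_N=[-t^*,t^*]\subset\mathbb S_N$, where $t^*$ is any measurable function of the sample. The *contiguous filter* is the largest one, for which $t^*$ equals
$$\tau_N=\sup\{t:[0,t]\subset\mathbb S_N\}.$$

Interval filters are those of Rommel et al. (2021, theorem 3), and the contiguous filter is the univariate form of the rule of O'Brien et al. (2016). The cutoff $\tau_N$ is almost surely finite, since the average of $N|\Delta|^2$ over $[0,t]$ tends to $1$ as $t\to\infty$.

We set $R_N=\mathbb E\int(\hat f-f)^2$. The smallest such risk among kernel estimators with a deterministic kernel, which may depend on $f$ and $N$, is (Watson and Leadbetter, 1963)
$$R_N^*=\frac1\pi\int_0^\infty\frac{a(1-a)}{1-a+Na}\,ds. \tag{3}$$

### 2.2. A Lower Bound at Each Density

**Assumption 1.** There is $\gamma\in(0,1]$ such that $R_N^*=O(N^{-\gamma})$.

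This holds when $f$ belongs to a Sobolev space of positive order. It also holds when $\Phi\in L^1$, as is assumed in the consistency theorem of Bernacchia and Pigolotti.

**Theorem 1.** *Under assumption 1, the following holds for every sequence of interval filters, even if it is chosen with knowledge of $f$.*

*(a) We have*
$$\limsup_{N\to\infty}\frac{R_N}{R_N^*}\ \ge\ 1+\frac12\limsup_{N\to\infty}\frac{\log^2(NR_N^*)}{\log N}. \tag{4}$$

*(b) If $r:=\liminf_N\log(1/R_N^*)/\log N<1$, then for every $r'\in(0,r)$,*
$$\limsup_{N\to\infty}\frac{R_N}{R_N^*(\log N)^{r'}}=\infty .$$

**Remark 1.** Under assumption 1, an interval filter can therefore have the optimal order only when the problem is almost parametric, in the sense that $R_N^*\le N^{-1}\exp(C\sqrt{\log N})$.

### 2.3. A Formula for the Risk

Denote by $|J|$ the Lebesgue measure of $J$. Unless stated otherwise, level sets of $a$ are taken in $(0,\infty)$. For $y>0$ and $x\ge1$, let
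$$D(y)=\int_0^\infty\min(1,ya)\,ds,\qquad T_N(x)=\big|\{Na>x\}\big|+\int_{\{Na\le x\}}Na\,ds .$$
The quantity $T_N(x)$ charges one unit of variance to each frequency whose signal-to-noise ratio $Na$ exceeds $x$, and the full squared bias to the others. From (3) and these definitions,
$$\tfrac12D(N)-\tfrac12\int_0^\infty a\ \le\ \pi NR_N^*\ \le\ D(N)\ \le\ T_N(x). \tag{5}$$

The upper bounds need some regularity.

**Assumption 2.** We have $\mathbb E|X_1|^\delta<\infty$ for some $\delta\in(0,2]$. The function $\Phi$ has no real zero, and $\min_{[0,s]}|\Phi|\sim|\Phi(s)|$ as $s\to\infty$.

When $\Phi$ has no zero, the last condition holds as soon as $|\Phi|$ is asymptotically equivalent to a decreasing function.

**Theorem 2.** *Suppose that $D(N)\to\infty$, that is, $|\{a>0\}|=\infty$. Let $\varepsilon\in(0,1)$.*

*(i) For every sequence of interval filters,*
$$\pi NR_N\ge(1-o(1))\,T_N\big((1-\varepsilon)\log D(N)\big).$$

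*(ii) If assumption 2 holds and $(\ell_N)$ is bounded, the contiguous filter satisfies*
$$\pi NR_N\le(1+o(1))\,T_N\big((1+\varepsilon)\log D(N)\big).$$

The threshold $\ell_N$ appears in neither bound. The contiguous filter behaves as if its threshold were $\sqrt{\log D(N)}$.

The proofs are given in the appendices, and the mechanism is as follows. At a frequency where $Na=x$, the noise cancels the signal with probability about $e^{-x}$. A single cancellation ends the interval, so the interval cannot contain much more than a length $e^x$ of such frequencies. To deduce theorem 1, we observe that $T_N(x)$ is the value at $N$ of the tangent to the concave function $D$ at $N/x$. A bounded risk ratio then forces a differential inequality on $D$, which integrates to (4).

## 3. Possible Choice of Filter: the Half Rule

In their simulations, Bernacchia and Pigolotti (2011) intersect $\mathbb S_N$ with an interval, chosen so that half of it lies above the threshold. We take the first such interval:
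$$\bar\tau_N=\inf\{t>0:|\mathbb S_N\cap[0,t]|\le t/2\},\qquad A_N=\mathbb S_N\cap[-\bar\tau_N,\bar\tau_N]. \tag{6}$$
This filter survives isolated cancellations. The next result proves, under assumption 2, the scaling that they observed numerically.

**Theorem 3.** *Under assumption 2, the self-consistent estimator (2) with the filter (6) satisfies $R_N=O(R_N^*)$.*

## 4. Application to Standard Laws and to Random Curves

### 4.1. Exact Constants

**Corollary 1.** *Consider the contiguous filter with $(\ell_N)$ bounded, and let assumption 2 hold.*

*(a) Suppose that $a\sim e^{-h}$ at infinity, where $h$ is $C^1$ with $h'>0$ and $\log s/(sh'(s))\to q\in[0,\infty)$. Then $R_N/R_N^*\to1+q$, and (4) is an equality.*

*(b) The law of $e^{\sigma G}$, with $G$ standard Gaussian and $\sigma>0$, satisfies assumption 2 and the condition in (a), with $q=\sigma^2/2$.*

*(c) Suppose that $a(s)\sim Bs^{-2p}$ with $B>0$ and $p>1/2$, and put $r=1-1/(2p)$. Then $R_N^*$ is of order $N^{-r}$, and*
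$$\frac{R_N}{R_N^*}\sim\frac{\sin\pi r}{\pi r}\left(\frac{\log N}{2p}\right)^{r}.$$

Hence every finite value of the right-hand side of (4) is attained, and the exponent in theorem 1(b) cannot be raised. Table 1 lists some cases. In each of them the half rule has a bounded ratio.

**Table 1:** Asymptotic risk ratio of the self-consistent estimator with the contiguous filter.

| Law | $R_N/R_N^*$ |
|---|---|
| Gaussian, Cauchy, logistic | $1$ |
| Lognormal of parameter $\sigma$ | $1+\sigma^2/2$ |
| Exponential | $\frac2\pi\left(\frac12\log N\right)^{1/2}$ |
| Laplace | $\frac{2\sqrt2}{3\pi}\left(\frac14\log N\right)^{3/4}$ |

**Remark 2.** Assumption 1 cannot be dropped from theorem 1(a). By Pólya's criterion, $\Phi(s)=\sqrt e\,(e+|s|)^{-1/2}/\log(e+|s|)$ is a characteristic function. It is square integrable. It is also Lipschitz, which gives moments of every order below $1$, so assumption 2 holds. Since $\int_t^\infty a=e/\log(e+t)$, the quantity $\pi NR_N^*$ and both bounds of theorem 2 are equivalent to $eN/\log N$. The ratio tends to $1$, while the right-hand side of (4) is infinite.

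### 4.2. Binned Marginal Densities

Consider the scheme of Rommel et al. (2021) with one observation per curve, for a process whose marginal density is $f$ at all times. Given the number $N$ of points in a bin, these points are i.i.d. with density $f$. Our results thus describe the conditional risk in each bin.

The loss already occurs for smooth marginals with compact support. The density $2(1-z)$ on $[0,1]$ has characteristic function $2(1+is-e^{is})/s^2$, which has no real zero and has modulus equivalent to $2/s$. Its sixfold convolution is $C^4$ and satisfies corollary 1(c) with $p=6$. For this marginal, the conditional risk of the contiguous filter exceeds $R_N^*$ by a factor of order $(\log N)^{11/12}$.

## 5. Conclusions

In this paper we obtained a sharp lower bound on the risk of the self-consistent estimator with an interval filter. Among the regular laws of corollary 1, lognormal decay of the characteristic function marks the boundary between full efficiency and unbounded loss. Under assumption 2 the unbounded loss is caused by the filter alone, since the half rule removes it.

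The results are asymptotic and univariate, and the diverging factors grow slowly. They concern a continuum of frequencies, before any correction for negative values. Frequency grids and dependent observations within a bin are not treated.

# Appendices

## A. Lower bound proofs

Positive constants $c,C$ may depend on $f$ and on the fixed parameters, but not on $N$ or on the frequency. We write
$$Y=\sqrt N\Delta,\qquad\theta=\sqrt N\Phi,\qquad W=Y-\theta,\qquad \mathcal E=\sqrt N\,|\hat\Phi-\Phi|.$$
Then $\mathbb E|W(s)|^2=1-a(s)$ and $\mathbb E|W(s)|^4\le C$. By Plancherel's theorem, $\pi NR_N=\int_0^\infty\mathbb E\,\mathcal E(s)^2ds$.

**Lemma 1.** *For every filter and every $s$,*
$$\mathbb E\big[\mathcal E(s)^2\mathbf 1_{s\in A_N}\big]\le C\,\mathbb P(s\in A_N)^{1/2}. \tag{7}$$
*If moreover $Na(s)>x\ge1$, then*
$$\mathbb E\,\mathcal E(s)^2\ge1-a(s)-Cx^{-1/2},\qquad \mathbb E\big[\mathcal E(s)^2\mathbf 1_{s\in A_N}\big]\le1+Cx^{-1/2}. \tag{8}$$

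*Proof.* On $A_N$, condition (1) gives $\big|\mathcal E-|W|\big|\le C_0/|Y|\le C_0$. The Cauchy–Schwarz inequality yields (7).

Let $Na(s)>x$, and consider the event $|W(s)|\le\sqrt x/2$. On this event $|Y(s)|\ge\sqrt x/2$, so $\big|\mathcal E-|W|\big|\le2C_0/\sqrt x$ if $s\in A_N$. If $s\notin A_N$, then $\mathcal E=|\theta|\ge|W|$. By the fourth moment bound, the complementary event contributes at most $C/x$ to $\mathbb E(|W|+C_0)^2$. Both inequalities in (8) follow. □

The next lemma combines Cramér's exponential tilting with the second moment method.

**Lemma 2.** *Let $\eta>0$, and let $x=x_N\to\infty$ with $x=O(\log N)$. Let $J=J_N\subset\{Na\le x\}$ be deterministic, with $e^{(1+\eta)x}\le|J|<\infty$. Then*
$$\mathbb P\big(|Y(s)|\le1/x\text{ for some }s\in J\big)\to1 .$$

*Proof.* Let $H=\{u\in\mathbb R:|\Phi(u)|>x^{-2}\}$. Since $\Phi\in L^2$, we have $|H|\le Cx^4$. Remove from $J$ the points $s$ such that $2s\in H$. For large $N$, the remaining set, still denoted by $J$, has measure at least $\frac12e^{(1+\eta)x}$. Call $s_1,s_2\in J$ *separated* if $s_1\pm s_2\notin H$.

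Take either one point of $J$ ($k=1$) or a separated pair ($k=2$). Identify $\mathbb C^k$ with $\mathbb R^{2k}$, and put
$$v=(\theta(s_j))_{j\le k},\qquad w=(W(s_j))_{j\le k},\qquad \xi=\big(e^{is_jX_1}-\Phi(s_j)\big)_{j\le k}.$$
The vector $\xi$ is centered and bounded, and $|v|^2\le2x$. The product formulas for sines and cosines, together with $a(s_j)\le x/N$, show that the covariance matrix of $\xi$ is $\Sigma=\frac12I+O(x^{-2})$. We claim that, uniformly in the points,
$$\mathbb P\big(|Y(s_j)|\le1/x\text{ for all }j\le k\big)=(1+o(1))\,x^{-2k}e^{-|v|^2}. \tag{9}$$

Let $\tilde{\mathbb P}$ have density proportional to $e^{-2v\cdot w}$ with respect to $\mathbb P$. The observations remain i.i.d. under $\tilde{\mathbb P}$. By Taylor expansion,
$$\log\mathbb Ee^{-2v\cdot w}=N\log\mathbb Ee^{-2v\cdot\xi/\sqrt N}=2v^\top\Sigma v+O(x^{3/2}N^{-1/2})=|v|^2+o(1).$$
On the event in (9) we have $w=-v+O(1/x)$, and hence $d\mathbb P/d\tilde{\mathbb P}=e^{-|v|^2+o(1)}$.

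Under $\tilde{\mathbb P}$, the vector $v+w$ has mean $v-2\Sigma v+O(xN^{-1/2})=o(1)$ and covariance $\frac12I+o(1)$. We apply the multivariate Berry–Esseen theorem (Bentkus, 2003). In fixed dimension, for i.i.d. summands with bounded standardized third moment, it bounds the error of the Gaussian approximation by $CN^{-1/2}$ on all convex sets. Our event is a product of discs of total volume $(\pi x^{-2})^k$, on which the Gaussian density is $\pi^{-k}(1+o(1))$. Its $\tilde{\mathbb P}$-probability is therefore $(1+o(1))x^{-2k}+O(N^{-1/2})$. Since $x=O(\log N)$, this proves (9).

Let $M=|\{s\in J:|Y(s)|\le1/x\}|$. By (9), $\mathbb EM\ge cx^{-2}e^{\eta x}$. The right-hand side of (9) factorizes over a separated pair, and the points not separated from a given one have measure at most $2|H|$. Thus
$$\mathbb EM^2\le(1+o(1))(\mathbb EM)^2+2|H|\,\mathbb EM=(1+o(1))(\mathbb EM)^2 .$$
It follows that $\mathbb P(M>0)\ge(\mathbb EM)^2/\mathbb EM^2\to1$. □

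*Proof of theorem 2(i).* Put $x=(1-\varepsilon)\log D(N)$, which is $O(\log N)$ because $D(N)\le CN$. The set $\{Na\le x\}$ has infinite measure. We can hence choose $u_N$ such that
$$J_N=\{Na\le x\}\cap(0,u_N)\quad\text{has measure }D(N)^{1-\varepsilon/2}. \tag{10}$$
Lemma 2 applies, and $1/x<\ell_N$ for large $N$. Therefore
$$\mathbb P(\tau_N\le u_N)\to1. \tag{11}$$
On this event, every interval filter discards all frequencies beyond $u_N$. Using (8) on $\{Na>x\}$, we obtain
$$\pi NR_N\ge(1-Cx^{-1/2})\big|\{Na>x\}\big|-\int_0^\infty a+\mathbb P(\tau_N\le u_N)\left(\int_{\{Na\le x\}}Na-x|J_N|\right).$$
Both $\int_0^\infty a$ and $x|J_N|$ are $o(D(N))$, and $D(N)\le T_N(x)$. □

The function $D$ is increasing and concave, with left derivative $D'(y)=\int_{\{ya\le1\}}a$. Define
$$\rho(y)=\frac{yD'(y)}{D(y)}\in[0,1].$$
Since $D(y)=|\{ya>1\}|+yD'(y)$, we have, for $y=N/x$,
$$T_N(x)=D(y)\big(1+(x-1)\rho(y)\big)\ \ge\ ND'(y). \tag{12}$$

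*Proof of theorem 1(a).* Suppose first that $|\{a>0\}|<\infty$. Then $\pi NR_N^*\to\int_{\{a>0\}}(1-a)\in(0,\infty)$, so the right-hand side of (4) equals $1$. Apply (8) with $x=Na(s)/2$ at each $s$ where $a(s)>0$. Fatou's lemma gives $\liminf R_N/R_N^*\ge1$.

Now let $D(N)\to\infty$, and suppose that $K=\limsup R_N/R_N^*$ is finite. Fix $\varepsilon\in(0,1)$, and put $x_N=(1-\varepsilon)\log D(N)$ and $y_N=N/x_N$. Theorem 2(i) and (5) give
$$ND'(y_N)\le T_N(x_N)\le(K+o(1))D(N). \tag{13}$$

*Step 1: $\rho(y)\to0$.* The function $F(y)=D(y)/y$ is nonincreasing, and $F(y)=O(y^{-\gamma})$ by assumption 1 and (5). Fix $b\in(0,1/2]$ and set $c_1=b/(2K+2)$. Choose $\lambda$ so large that $\lambda^{1/4}>1/c_1$ and $\lambda^{\gamma/2}>1/c_1$.

For large $y$, the integer $N=\lfloor\lambda y\rfloor$ satisfies $y_N\le y$. By (13) and concavity, $ND'(y)\le(K+1)D(\lambda y)$, and so
$$\rho(y)F(y)\le(2K+2)F(\lambda y).$$
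If such a $y$ has $\rho(y)\ge b$, then $F(\lambda y)\ge c_1F(y)$. Consequently
$$\int_y^{\lambda y}(1-\rho(z))\frac{dz}z=\log\frac{F(y)}{F(\lambda y)}<\frac14\log\lambda .$$
There is hence $y'\in[\sqrt\lambda\,y,\lambda y]$ with $\rho(y')\ge1/2\ge b$, and it satisfies $F(y')\ge c_1F(y)$.

The argument can be repeated from $y'$. After $k$ steps it gives $c_1^kF(y)\le C(\lambda^{k/2}y)^{-\gamma}$, which is false for large $k$. Thus $\rho(y)<b$ for all large $y$.

*Step 2: $D(y_N)\sim D(N)$.* For any fixed $\lambda>1$, step 1 implies $D(N/\lambda)\sim D(N)$. Concavity and (13) give, for large $N$,
$$0\le D(N/\lambda)-D(y_N)\le\frac N\lambda D'(y_N)\le\frac{K+1}\lambda D(N).$$
We conclude by letting $\lambda\to\infty$.

*Step 3: integration.* By (12), (13) and step 2, $(x_N-1)\rho(y_N)\le K-1+o(1)$. This means that
$$\rho(y)\log D(y)\le\frac{K-1}{1-\varepsilon}+o(1) \tag{14}$$
along the sequence $(y_N)$. Every large $y$ lies in some $[y_N,y_{N+1}]$, where $y_{N+1}/y_N\le1+1/N$. There, $\rho(y)\le(y/y_N)\rho(y_N)$ and $D(y)\le(y/y_N)D(y_N)$. Hence (14) holds as $y\to\infty$ through all real values.

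The left-hand side of (14) is almost everywhere the derivative of $\frac12\log^2D(y)$ with respect to $\log y$. Integrating and letting $\varepsilon\to0$, we get
$$\limsup_{y\to\infty}\frac{\log^2D(y)}{2\log y}\le K-1 .$$
By (5), $\log(NR_N^*)=\log D(N)+O(1)$, and (4) follows. □

*Proof of theorem 1(b).* We use the classical device of Pólya peaks. By (5), $\limsup\log D(y)/\log y=1-r$. Choose $0<\alpha_1<1-r<\alpha_2<1-r'$, and let $u\to\infty$ along a sequence such that $D(u)u^{-\alpha_1}\to\infty$. Since $D(z)=o(z^{\alpha_2})$, the function
$$z\mapsto\frac{D(z)}{\max\{(z/u)^{\alpha_1},(z/u)^{\alpha_2}\}}$$
attains its maximum over $[1,\infty)$ at some point $y$.

Comparison with $z=u$ gives $D(y)y^{-\alpha_1}\ge D(u)u^{-\alpha_1}$. So $y\to\infty$, and eventually $D(y)\ge y^{\alpha_1}$. Comparison with points to the left and to the right of $y$ gives
$$\rho(y)\ge\alpha_1,\qquad D(z)\le(z/y)^{\alpha_2}D(y)\quad\text{for }z\ge y .$$

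Take $N=\lfloor\frac12y\log D(y)\rfloor$ and $x=\frac12\log D(N)$. Then $N/x\le y$ and $N/y\ge c\log N$. By (12),
$$T_N(x)\ge ND'(y)\ge\alpha_1\frac NyD(y)\ge\alpha_1\Big(\frac Ny\Big)^{1-\alpha_2}D(N).$$
Theorem 2(i) with $\varepsilon=1/2$ and (5) show that $R_N/R_N^*\ge c(\log N)^{1-\alpha_2}$ along these $N$. Since $1-\alpha_2>r'$, the proof is complete. □

## B. Upper bound proofs

We use the following consequence of the inequality of Bousquet (2002). Let $V=\sup_\psi N^{-1/2}\sum_k(\psi(X_k)-\mathbb E\psi(X_k))$, over a separable class of real functions with $|\psi|\le b$ and $\operatorname{Var}\psi(X_1)\le v$. Then, for $z\ge\mathbb EV$,
$$\mathbb P(V\ge z)\le\exp\left(-\frac{(z-\mathbb EV)^2}{2v+8bz/\sqrt N}\right). \tag{15}$$

**Lemma 3.** *(i) Suppose that $\mathbb E|X_1|^\delta<\infty$ with $\delta\in(0,2]$, and let $V_t=\sup_{[t,t+1]}|W|$. Then $\mathbb P(V_t\ge z)\le Ce^{-cz^2}$ for all $t,z\ge0$. Moreover, for each $\eta\in(0,1)$ there are $s_\eta,c_\eta,C_\eta>0$ such that*
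$$\mathbb P(V_t\ge z)\le C_\eta e^{-(1-\eta)z^2}\qquad\text{for }t\ge s_\eta,\ 0\le z\le c_\eta\sqrt N .$$

*(ii) Let $z_0>1$. There is $c>0$ such that, for all $L\ge1$ and $z\ge z_0$,*
$$\mathbb P\left(\int_0^L|W|^2\ge z^2L\right)\le\exp\big(-c\min\{z^2\sqrt L,\ z\sqrt N\}\big).$$

*Proof.* (i) The variable $V_t$ corresponds to the functions $\psi(u)=\cos(su-\phi)$, with $s\in[t,t+1]$ and $\phi\in[0,2\pi]$. Changing both parameters by at most $\zeta$ changes $\psi(X_1)$ by at most $\min\{2,\zeta(1+|X_1|)\}$, whose $L^2$ norm is $O(\zeta^{\delta/2})$. The bracketing numbers are thus polynomial, uniformly in $t$. The expected supremum is at most a constant times the bracketing entropy integral (van der Vaart, 1998, corollary 19.35), so $\mathbb EV_t\le C$.

Apply (15) with $b=1$ and $2v=1+\sup_{s\ge t}|\Phi(2s)|$. The first bound follows because $V_t\le2\sqrt N$. The second follows because $2v\to1$ as $t\to\infty$.

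(ii) The norm of $W$ in $L^2(0,L)$ corresponds to the functions $\psi(u)=\operatorname{Re}\int_0^Lg(s)e^{isu}ds$ with $\|g\|_2\le1$. They satisfy $|\psi|\le\sqrt L$ and $\int\psi^2\le2\pi$. Hence
$$\mathbb E\psi(X_1)^2\le\|f\|_2\|\psi^2\|_2\le\|f\|_2\sqrt{2\pi L}.$$
Also $\mathbb EV\le\sqrt L$. It remains to apply (15) at the level $z\sqrt L$. □

**Lemma 4.** *Let $\beta\in(0,1]$ satisfy $\beta\liminf\ell_N^2>1$, and let $G_L$ be the event $\{|\mathbb S_N\cap[0,L]|\ge\beta L\}$. There is $C_1$ such that, as $N\to\infty$,*
$$\int_{C_1D(N)}^\infty\mathbb P(G_L)^{1/2}\,dL=O(1).$$

*Proof.* Choose $\eta\in(0,\beta)$ and $z_0>1$ such that $(\beta-\eta)(\ell_N-\eta)^2\ge z_0^2$ for large $N$. Take $C_1\ge\eta^{-3}$ with $C_1D(1)\ge1$.

For $L\ge C_1D(N)$, the set $\{Na>\eta^2\}$ has measure at most $D(N)/\eta^2\le\eta L$. At the points of $\mathbb S_N$ outside this set, $|W|\ge\ell_N-\eta$. Thus $G_L$ implies $\int_0^L|W|^2\ge z_0^2L$, and lemma 3(ii) gives
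$$\mathbb P(G_L)\le\exp\big(-c\sqrt{\min(L,N)}\big).$$
This settles the range $L\le N^{16}$.

Let $L>N^{16}$. On $G_L$,
$$z_0^2\le\frac1L\int_0^L|Y|^2=1+\frac1N\sum_{j\ne k}\frac{\sin L(X_j-X_k)}{L(X_j-X_k)} .$$
Call two observations *close* if their distance is at most $N^2/L$. The pairs that are not close contribute at most $1$ to the sum. There are therefore at least $cN$ close pairs when $N$ is large.

Mark an observation if it is close to one with a smaller index. Two unmarked observations are never close, so each observation is close to at most two unmarked ones. If fewer than $16$ were marked, the number of close pairs would be bounded. Hence $G_L$ forces at least $16$ marks.

Given the earlier observations, each observation is marked with probability at most $N\|f\|_2(2N^2/L)^{1/2}$. A union bound gives $\mathbb P(G_L)\le CN^{48}L^{-8}$. The square root of this bound has integral $o(1)$ over $(N^{16},\infty)$. □

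*Proof of theorem 2(ii).* Put $x=(1+\varepsilon)\log D(N)$. We split the risk as
$$\pi NR_N=\int_0^\infty\mathbb E\big[\mathcal E(s)^2\mathbf 1_{s\in A_N}\big]ds+\int_0^\infty Na(s)\,\mathbb P(s\notin A_N)\,ds. \tag{16}$$

*First integral.* By (8), the set $\{Na>x\}$ contributes at most $(1+o(1))|\{Na>x\}|$. Take $J_N$ and $u_N$ from (10), with $\varepsilon$ replaced by $1/2$. The other frequencies are covered by four sets, on which we use (7).

- The set $\{\frac12\log D(N)<Na\le x\}$ has measure at most $2T_N(x)/\log D(N)$.
- The set $J_N$ has measure $D(N)^{3/4}$.
- The range $u_N<s\le C_1D(N)$ contributes $o(D(N))$, by (11).
- The range $s>C_1D(N)$ contributes $O(1)$, by lemma 4 with $\beta=1$.

Together they contribute $o(T_N(x))$.

*Second integral.* The set $\{Na\le x\}$ contributes at most $\int_{\{Na\le x\}}Na$. It is thus enough to show that $Na(s)\,\mathbb P(\tau_N<s)\to0$ uniformly on $\{Na>x\}$.

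Choose $\eta\in(0,1)$ with $(1-\eta)^3(1+\varepsilon)>1$. Choose $s_0\ge s_\eta$ such that, for $s\ge s_0$,
$$\min_{[0,s]}|\Phi|\ge(1-\eta/2)|\Phi(s)|,\qquad|\Phi(s)|\le c_\eta .$$
On $[0,s_0]$ we have $|\theta|\ge c\sqrt N$. By lemma 3(i), $\mathbb P([0,s_0]\not\subset\mathbb S_N)\le Ce^{-cN}$, which settles the case $s\le s_0$.

Let $s>s_0$ with $Na(s)>x$, and let $N$ be large. Then $Na\ge1$ on $[0,s]$, so $s\le D(N)$. Since $\ell_N$ is bounded, any point of $[s_0,s]\setminus\mathbb S_N$ has $|W|\ge(1-\eta)|\theta(s)|$. Lemma 3(i) and a union bound over unit intervals give
$$Na(s)\,\mathbb P(\tau_N<s)\le CNe^{-cN}+CD(N)\,Na(s)\,e^{-(1-\eta)^3Na(s)}.$$
The last term is at most $CD(N)\,x\,e^{-(1-\eta)^3x}$, which tends to $0$ by the choice of $\eta$. □

*Proof of theorem 3.* By (5), it suffices to show that both integrals in (16) are $O(D(N))$. If $s>0$ belongs to $A_N$, then $|\mathbb S_N\cap[0,s]|\ge s/2$. Since $\ell_N^2\to4$, lemma 4 applies with $\beta=1/2$. Together with (7), it bounds the first integral.

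For the second, fix a large constant $K$. The set $\{Na\le K\}$ contributes at most $KD(N)$. Its complement has measure at most $D(N)$, so it suffices to bound $Na(s)\,\mathbb P(s\notin A_N)$ uniformly on $\{Na>K\}$.

By assumption 2, there is $c_2>0$ such that $\min_{[0,s]}|\Phi|\ge c_2|\Phi(s)|$ for all $s$. If $K$ is large enough and $Na(s)>K$, then $s\le D(N)\le CN$, and
$$|W|\ge z:=c_2|\theta(s)|/2\ge4\qquad\text{on }[0,s]\setminus\mathbb S_N .$$
When $s\notin A_N$, one of three events occurs.

- We have $s\notin\mathbb S_N$. This has probability at most $z^{-2}$, by Chebyshev's inequality.
- We have $\bar\tau_N\le1$. Then $[0,1]\not\subset\mathbb S_N$, which has probability at most $Ce^{-cN}$.
- We have $2^{j-1}<\bar\tau_N\le\min(2^j,s)$ for some $1\le j\le C\log N$. Half of $[0,\bar\tau_N]$ lies outside $\mathbb S_N$, so $\int_0^{2^j}|W|^2\ge(z/2)^22^j$. By lemma 3(ii), these events have total probability at most $Ce^{-cz^2}+C(\log N)e^{-c\sqrt N}$.

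Since $Na(s)=4z^2/c_2^2\le N$, each bound remains bounded after multiplication by $Na(s)$. □

## C. Derivation of the exact constants

*Proof of corollary 1(a).* For large $y$, let $t=t(y)$ solve $h(t)=\log y$. Since $sh'(s)\to\infty$, we have $t(\lambda y)\sim t(y)$ for each $\lambda>0$. By l'Hôpital's rule,
$$\int_t^\infty e^{-h}=(q+o(1))\frac{te^{-h(t)}}{\log t}.$$
For each $\lambda>1$ and large $y$, the set $\{ya>1\}$ contains $(0,t(y/\lambda))$ and is contained in $(0,t(\lambda y))$. Letting $\lambda\downarrow1$, we obtain
$$|\{ya>1\}|\sim t,\qquad yD'(y)=(q+o(1))\frac t{\log t}.$$
Thus $D(y)\sim t(y)$ and $\rho(y)\log D(y)\to q$.

From (3), $\pi NR_N^*\ge\frac\lambda{1+\lambda}|\{Na>\lambda\}|-C$ for every $\lambda>0$. With (5), this gives $\pi NR_N^*\sim D(N)$.

Let $x=(1\pm\varepsilon)\log D(N)$ and $y=N/x$. Concavity gives $D(y)\ge D(N)/x$, so $\log D(y)\sim\log D(N)$. Consequently
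$$\log\frac{D(N)}{D(y)}=\int_y^N\rho(z)\frac{dz}z=O\Big(\frac{\log x}x\Big)\to0 .$$
By (12), $T_N(x)\sim(1+(1\pm\varepsilon)q)D(N)$. Theorem 2 gives $R_N/R_N^*\to1+q$ on letting $\varepsilon\to0$. Finally, integrating $\rho\log D\to q$ gives $\log^2D(N)/(2\log N)\to q$, so (4) is an equality. □

*Proof of corollary 1(b).* Thorin (1977) proved that the lognormal law is a generalized gamma convolution. As its support starts at $0$, this means that there is a positive measure $U$ on $(0,\infty)$ with
$$\mathbb Ee^{-zX_1}=\exp\Big(-\int\log(1+z/u)\,U(du)\Big),\qquad\operatorname{Re}z\ge0 .$$
It follows that $a=e^{-h}$, where $h(s)=\int\log(1+s^2/u^2)\,U(du)$. In particular $a$ is positive and decreasing, and assumption 2 holds.

Let $H(s)=-\log\mathbb Ee^{-sX_1}$. The inequalities
$$e^{-1}\,\mathbb P(X_1\le1/s)\le\mathbb Ee^{-sX_1}\le\mathbb P(X_1\le s^{-1}\log^3s)+e^{-\log^3s}$$
show that $H(s)\sim\log^2s/(2\sigma^2)$.

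Both $H$ and $h$ are convex functions of $v=\log s$, and a convex function equivalent to $cv^2$ has derivative equivalent to $2cv$. Hence $sH'(s)=O(\log s)$. The inequality
$$0\le2\log(1+z)-\log(1+z^2)\le\frac{4z}{1+z},\qquad z\ge0,$$
gives $0\le2H(s)-h(s)\le4sH'(s)$. Therefore $h(s)\sim\log^2s/\sigma^2$, and by convexity $sh'(s)\sim2\log s/\sigma^2$. This is the condition in (a), with $q=\sigma^2/2$. □

*Proof of corollary 1(c).* Put $\alpha=1/(2p)=1-r$. Direct integration gives
$$|\{ya>1\}|\sim(By)^\alpha,\qquad yD'(y)\sim\frac\alpha r(By)^\alpha .$$
So $\log D(N)\sim\alpha\log N$. For $x=(1\pm\varepsilon)\log D(N)$ we get
$$T_N(x)\sim\frac\alpha r(BN)^\alpha x^{r}.$$
The substitution $s=(BN)^\alpha v$ in (3) and dominated convergence give
$$\pi NR_N^*\sim(BN)^\alpha\int_0^\infty\frac{dv}{1+v^{2p}}=(BN)^\alpha\frac{\pi\alpha}{\sin\pi r}.$$
We conclude by applying theorem 2 and letting $\varepsilon\to0$. □
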